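\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{{\cal N}}

\begin{document}

\title{Communication complexity of noisy quantum channels:\\
exact simulation can be exponentially costly even for bound entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the average amount of one-way classical communication needed to reproduce
exactly the statistics of a noisy quantum channel, for all input states and all
measurements. We prove that this cost is bounded below, up to logarithmic corrections in
the dimensions, by the realignment norm of any state that the channel can distribute.
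The norm is multiplicative, which lets us treat $n$ uses of a channel with entangled
inputs and joint measurements. We exhibit a two-qubit channel with positive partial
transpose whose $n$ uses cost at least of order $(3/2)^n/n$ bits. Thus, an exponential
gap between quantum communication and its exact classical simulation does not require
distillable entanglement. For qubit channels, we show that the cost is $O(n)$ if the
channel breaks entanglement and exponential otherwise. We determine the cost, up to
factors polynomial in $n$, for every unital qubit channel and every $d$-dimensional
depolarizing or dephasing channel that does not break entanglement. A second argument
does the same for erasure channels with transmission probability above $1/(d+1)$.
\end{abstract}

\maketitle

\section{Introduction}

A message of $n$ qubits carries at most $n$ bits of retrievable information, yet an exact
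classical imitation of its statistics takes exponentially many
bits~\cite{brassard,buhrman,montina3}. The least amount of communication that suffices
is called the communication complexity of the channel~\cite{montina}. In
Ref.~\cite{source}, Montina and Wolf took it as a measure of the power of a quantum
channel and derived a dual problem whose feasible points bound it from below. They
applied the method to noiseless channels and observed that the same points can be reused
under weak noise. The noiseless case has since advanced considerably. In dimension
$N\ge4$, no protocol with bounded messages exists~\cite{gois}, but $O(N\log N)$ bits
suffice on average~\cite{castellano}.

Which property of a channel is responsible for the exponential cost? It is natural to
expect that $n$ uses of a noisy channel are hard to simulate only because noiseless
qubits can be extracted from them, so that the growth of the cost is governed by the
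quantum capacity.

In this paper, we show that this is false for exact simulations. We prove a lower bound
for every finite-dimensional channel in terms of the realignment
norm~\cite{rudolph,chen} (Theorem~1), and an upper bound in terms of the ranks of Kraus
operators (Theorem~2). The realignment norm detects some bound entangled states. We use
this to obtain an exponential cost for a channel with positive partial transpose (PPT),
which cannot transmit qubits even with unlimited two-way classical communication
(Theorem~3). For qubit channels, the cost jumps from at most linear to exponential as
soon as the channel ceases to break entanglement (Theorem~4). The two bounds match, up to
polynomial factors, for the unital qubit, depolarizing and dephasing channels that do not
break entanglement (Theorem~5). A different lower bound matches the upper bound for
$d$-dimensional erasure channels with transmission probability above $1/(d+1)$
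(Theorem~6). All these results concern exact one-way simulation. We make no claim about
simulation with constant error.

The closest earlier results are the following. In Refs.~\cite{palazuelos,cavalcanti},
tensor powers of states with singlet fraction above $1/d$ were shown to violate Bell
inequalities, and we borrow the idea of amplifying a multiplicative quantity until it
beats logarithmic losses. Many-copy nonlocality has recently been extended to all
distillable states~\cite{distill}, and some bound entangled states are
nonlocal~\cite{vertesi}. By itself, however, a Bell violation of size $V$ certifies only
about $\log V$ bits of communication, which is linear in $n$. In Ref.~\cite{tavakoli},
copies of a bound entangled state were shown to give an unlimited advantage when they
assist noiseless quantum messages, an advantage that is also tied to realignment. Here,
no noiseless quantum channel is available. In Ref.~\cite{kretschmer}, one-way lower
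bounds were proved for attaining a given linear cross-entropy score. That test measures
the fidelity of a channel and corresponds to a particular witness in our Theorem~1, but a
fidelity test cannot detect PPT entanglement. Tail bounds for quadratic forms similar to
our Lemma~1 are used there, and analogous low-degree inequalities in
Ref.~\cite{gavinsky}. To our knowledge, no superlinear lower bound was known for the
tensor powers of a PPT channel, and the growth rates in Theorems~5 and~6 were known only
in the absence of noise.

Let us fix the setting. A channel $\N$ has input dimension $d_A\ge2$ and output dimension
$d_B\ge2$. Alice is given the description of a density operator $a$, and Bob that of a
POVM $b=\{b_s\}$ with finitely many outcomes. The quantum process defines the C-box
\be\label{box}
P(s|a,b)=\tr[b_s\N(a)].
\ee
In a classical protocol, the parties share a random variable $\chi$ independent of the
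inputs, Alice sends a message $k$ from a countable set, and Bob outputs $s$ with
probability~(\ref{box}) for every $a$ and $b$. As in Ref.~\cite{montina}, the cost is the
supremum of the entropy $H(k|\chi)$ over the distributions of $a$. The infimum of the
cost over all protocols is the communication complexity ${\cal C}(\N)$. The optimal cost
per instance when many copies of the C-box are simulated together is
${\cal C}^{asym}(\N)$. Copies of the C-box involve only product states and product
measurements. They should not be confused with the C-box of $\N^{\otimes n}$, in which
states and measurements are arbitrary. Logarithms are natural unless a base is shown, and
all encoding and response probabilities are assumed to be jointly measurable.
\newline
{\bf Definition.} A model of $\N$ consists of a random variable $\Lambda$, whose law
depends only on $a$, and response probabilities $P(s|\Lambda,b)$ such that
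\be
\E[P(s|\Lambda,b)\,|\,a]=P(s|a,b),\quad\forall a,b,s.
\ee
We set
\be
{\cal I}(\N)\equiv\sup_{\text{laws of }a}\;\inf_{\text{models}} I(a;\Lambda),
\ee
where $I$ is the mutual information.
\newline

These quantities satisfy~\cite{montina}
\be\label{chain}
{\cal I}(\N)\le{\cal C}^{asym}(\N)\le{\cal C}(\N).
\ee
The second inequality follows by repeating a protocol. For the first, take a protocol for
$M$ instances and independent, identically distributed inputs $a_1,\dots,a_M$. Then
$\Lambda=(k,\chi)$ gives a model for each instance, once the other measurements are
fixed, and
\be
\sum_i I(a_i;\Lambda)\le I(a_1,\dots,a_M;\Lambda)\le H(k|\chi).
\ee
Our lower bounds are on $\cal I$ and our upper bounds are on $\cal C$. Thus, they all
hold for each of the three quantities in Eq.~(\ref{chain}).

\section{The realignment bound}

We start by recalling the realignment norm. Next, we prove an entropic inequality for
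distributions on the unit sphere. Applying it to both parties gives the lower bound.

\subsection{Realignment norm}

Let $\|\cdot\|_2$ be the Hilbert--Schmidt norm and $\|\cdot\|$ the operator norm. Given a
bipartite Hermitian operator $\rho$ and orthonormal bases $\{G_i\}$ and $\{H_j\}$ of the
Hermitian operators on the two subsystems, the realignment norm $\|\rho\|_{re}$ is the
trace norm of the matrix with entries $\tr[\rho\,(G_i\otimes H_j)]$~\cite{rudolph,chen}.
It is independent of the bases and multiplicative under tensor products of bipartite
operators. For an operator that is a product across the two subsystems,
\be\label{product}
\|X\otimes Y\|_{re}=\|X\|_2\|Y\|_2.
\ee
Let $R$ be a reference system of dimension $d_A$. We define
\be
{\cal R}(\N)\equiv\max_\sigma\|(\id_R\otimes\N)(\sigma)\|_{re},
\ee
where $\sigma$ ranges over the joint states of $R$ and the input. Taking product states,
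we have
\be\label{supermult}
{\cal R}(\N^{\otimes n})\ge{\cal R}(\N)^n.
\ee

\subsection{An entropic inequality}

Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb C^d$, with
$d\ge2$. To a unit vector $v$ we associate the operator
\be
\hat v\equiv(d+1)|v\rangle\langle v|-\openone,
\ee
which is the usual unbiased estimator of tomography with random bases~\cite{huang}. The
second-moment formula
\be\label{moment}
\int d\mu(v)\,\langle v|X|v\rangle\,|v\rangle\langle v|=\frac{X+\openone\tr X}{d(d+1)}
\ee
implies that
\be\label{unbiased}
d\int d\mu(v)\,\langle v|X|v\rangle\,\hat v=X
\ee
for every operator $X$. Each $\hat v$ has Hilbert--Schmidt norm about $d$. However, the
norm of an average is controlled by the relative entropy $D$, with no dependence on the
dimension.
\newline
{\bf Lemma 1.} For every probability measure $\nu$ on the unit sphere of $\mathbb C^d$,
\be\label{lemma1}
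\left\|\int d\nu(v)\,\hat v\right\|_2\le2\,[1+D(\nu\|\mu)].
\ee
{\it Proof.} Let $Y\equiv d\int d\nu(v)|v\rangle\langle v|-\openone$. This operator is
traceless and
\be\label{split}
\int d\nu(v)\,\hat v=\frac{\openone}{d}+\left(1+\frac1d\right)Y.
\ee
We can assume that $Y\ne0$ and set $X\equiv Y/\|Y\|_2$. The function
$f(v)\equiv d\,\langle v|X|v\rangle$ has average $\|Y\|_2$ under $\nu$. By the
variational formula for the relative entropy,
\be\label{DV}
\theta\|Y\|_2\le D(\nu\|\mu)+\log\int d\mu\,e^{\theta f},\quad 0<\theta<1.
\ee
Let $g$ be a standard complex Gaussian vector. Its direction has law $\mu$ and is
independent of its length, and $\E\|g\|^2=d$. Jensen's inequality for the average over
the length gives
\be
\int d\mu\,e^{\theta f}\le\E\,e^{\theta\langle g|X|g\rangle}
=\frac{1}{\det(\openone-\theta X)}.
\ee
Since $\tr X=0$ and $|\tr X^j|\le1$ for $j\ge2$, the logarithm of the right-hand side is
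\be
\sum_{j\ge2}\frac{\theta^j\tr X^j}{j}\le-\log(1-\theta)-\theta.
\ee
With $\theta=3/4$, Ineq.~(\ref{DV}) gives $\|Y\|_2\le\frac43D(\nu\|\mu)+0.85$. By
Eq.~(\ref{split}), the left-hand side of Ineq.~(\ref{lemma1}) is at most
$2^{-1/2}+\frac32\|Y\|_2\le2D(\nu\|\mu)+2$. $\square$

\subsection{The lower bound}

\noindent
{\bf Theorem 1.} For every channel $\N$,
\be\label{main1}
{\cal I}(\N)\ge\frac{{\cal R}(\N)}{4(1+\log d_B)}-1-\log d_A.
\ee
Consequently, for every $n$,
\be\label{main}
{\cal I}(\N^{\otimes n})\ge\frac{{\cal R}(\N)^n}{4(1+n\log d_B)}-1-n\log d_A.
\ee
{\it Proof.} Let $\sigma$ attain ${\cal R}(\N)$, let $\sigma_R$ be its marginal on $R$,
and let $\rho\equiv(\id_R\otimes\N)(\sigma)$. Draw a unit vector $v$ of $R$ with density
\be
p(v)=d_A\langle v|\sigma_R|v\rangle\le d_A
\ee
with respect to $\mu$, and give Alice the state
\be
a_v=\frac{(\langle v|\otimes\openone)\,\sigma\,(|v\rangle\otimes\openone)}
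{\langle v|\sigma_R|v\rangle}.
\ee
Independently, draw a Haar-random unitary $U$ and ask Bob to measure in the basis
$\{U|s\rangle\}$. Denote by $w\equiv U|s\rangle$ the vector that he obtains.

Consider any model of $\N$. Since it reproduces the quantum probabilities, the pair
$(v,w)$ has density $d_Ad_B\langle v,w|\rho|v,w\rangle$ with respect to the product of
the uniform measures. Applying Eq.~(\ref{unbiased}) to both subsystems, we get
\be\label{tomography}
\E[\hat v\otimes\hat w]=\rho.
\ee
The vectors $v$ and $w$ are independent given $\Lambda$. Let $\nu_\Lambda$ and
$\nu'_\Lambda$ be their conditional laws, and let $X_\Lambda$ and $Y_\Lambda$ be the
conditional averages of $\hat v$ and $\hat w$. Then
$\rho=\E[X_\Lambda\otimes Y_\Lambda]$, and Eq.~(\ref{product}) gives
\be\label{convex}
\|\rho\|_{re}\le\E\left[\|X_\Lambda\|_2\|Y_\Lambda\|_2\right].
\ee

Whatever Bob knows, he can only select one of the $d_B$ vectors of his basis. For every
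measurable set $\Omega$,
\be
\nu'_\Lambda(\Omega)\le\sum_s\Pr\left(U|s\rangle\in\Omega\right)=d_B\,\mu(\Omega).
\ee
Thus, $D(\nu'_\Lambda\|\mu)\le\log d_B$ and, by Lemma~1,
\be\label{bob}
\|Y_\Lambda\|_2\le2(1+\log d_B)
\ee
for every $\Lambda$. On Alice's side, the chain rule gives
\be
\E D(\nu_\Lambda\|\mu)=I(v;\Lambda)+\E\log p(v)\le I(v;\Lambda)+\log d_A.
\ee
Moreover, $I(v;\Lambda)=I(a_v;\Lambda)$, because $\Lambda$ depends on $v$ only through
$a_v$. By Lemma~1,
\be\label{alice}
\E\|X_\Lambda\|_2\le2\,[1+I(a_v;\Lambda)+\log d_A].
\ee
Ineqs.~(\ref{convex}), (\ref{bob}) and~(\ref{alice}) imply Ineq.~(\ref{main1}).
Ineq.~(\ref{main}) follows from Ineq.~(\ref{supermult}). $\square$

The proof provides a feasible point of the dual problem of Ref.~\cite{source}. Choose a
Hermitian $W$ such that $\tr(W\rho)=\|\rho\|_{re}$ and
$|\tr[W(X\otimes Y)]|\le\|X\|_2\|Y\|_2$ for all Hermitian $X$ and $Y$. The point is
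\be
\lambda(s,v,U)=\frac{\tr[W(\hat v\otimes\hat w)]}{4(1+\log d_B)}-1-\log d_A.
\ee
Indeed, for any assignment $s(U)$ of outcomes, Ineq.~(\ref{bob}) shows that
$\int dU\lambda=\frac12\tr(Z\hat v)-1-\log d_A$ with $\|Z\|_2\le1$. Lemma~1 and the
variational formula give $\int d\mu\,e^{\tr(Z\hat v)/2}\le e$. Hence, the dual constraint
$\int d\mu\,p\,e^{\int dU\lambda}\le1$ holds. The trial functions of Ref.~\cite{source}
are affine in the squared overlap of two vectors, as $\lambda$ is when $W$ is
proportional to a maximally entangled projector. The freedom in $W$ is what will allow us
to reach bound entanglement.

The bound tolerates a small error. Suppose that the outcome distribution is reproduced
within total variation distance $\epsilon$ for all inputs. Since $\|\hat v\|_2\le d+1$,
the two sides of Eq.~(\ref{tomography}) differ by at most $2\epsilon(d_A+1)(d_B+1)$ in
realignment norm. It is enough to subtract this amount from ${\cal R}(\N)$ in
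Ineq.~(\ref{main1}). In particular, an error $\epsilon\le(d_Ad_B)^{-n}$ changes
Ineq.~(\ref{main}) only by an additive constant.

\section{An upper bound from the Kraus ranks}

We use the following result of Castellano, Sekatski and Brunner (Theorem~2 of
Ref.~\cite{castellano}). The noiseless channel of dimension $r\ge2$ has an exact one-way
simulation for all states and POVMs, in which the shared variable $\chi$ fixes the size
$l_\chi$ of the message alphabet and
\be
\E\log_2l_\chi\le\log_2r+(2r-2)\left(\lceil\log_2(4r\sqrt{2r-2})\rceil+2\right).
\ee
In particular, $\E\log l_\chi\le15\,r\log r$. This also holds for $r=1$, where no message
is needed.
\newline
{\bf Theorem 2.} Let $K_1,\dots,K_L$ be nonzero Kraus operators representing $\N$, let
$r_{max}$ be their largest rank, and let
\be
{\cal K}\equiv\Big\|\sum_j\rank(K_j)\,K_j^\dagger K_j\Big\|.
\ee
Then,
\be\label{upper}
{\cal C}(\N^{\otimes n})\le n\log L+15\,n\,{\cal K}^n\log r_{max}.
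\ee
{\it Proof.} Alice can replace a mixed state by a random pure state with that average, so
let her state be $|\psi\rangle$. For $\vec\jmath=(j_1,\dots,j_n)$, let
$K_{\vec\jmath}\equiv K_{j_1}\otimes\dots\otimes K_{j_n}$ and let $r_{\vec\jmath}$ be its
rank. Alice privately draws $\vec\jmath$ with probability $\|K_{\vec\jmath}\psi\|^2$ and
sends it. Both parties now know the range of $K_{\vec\jmath}$. In this subspace, they run
the noiseless protocol with the normalized vector $K_{\vec\jmath}|\psi\rangle$ and the
compression of Bob's POVM. Averaging over $\vec\jmath$ gives the correct probabilities.

As $\vec\jmath$ is independent of the shared randomness, the cost is at most
$n\log L+15\,\E[r_{\vec\jmath}\log r_{\vec\jmath}]$. We have
$\log r_{\vec\jmath}\le n\log r_{max}$. Since the rank is multiplicative,
\be
\E\,r_{\vec\jmath}=\langle\psi|\Big(\sum_j\rank(K_j)K_j^\dagger K_j\Big)^{\otimes n}
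|\psi\rangle\le{\cal K}^n,
\ee
which completes the proof. $\square$

A channel breaks entanglement if and only if it has a finite Kraus representation with
operators of rank $1$~\cite{shor}. For these channels, Theorem~2 reduces to the
elementary bound $n\log L$.

\section{Application: growth of the communication complexity}

We denote by $\sigma_0$ the identity on a qubit and by $\sigma_1,\sigma_2,\sigma_3$ the
Pauli matrices. We will use the map
\be\label{flip}
\Theta(X)\equiv\sigma_2X^T\sigma_2=\openone\tr X-X,
\ee
which differs from the transposition by a unitary conjugation. It fixes $\sigma_0$ and
reverses the sign of the three Pauli matrices.

\subsection{A channel that distributes only bound entanglement}

A channel is PPT if it stays completely positive when followed by the transposition. No
entanglement can be distilled from any number of uses of such a channel, and its quantum
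capacity vanishes even with two-way classical assistance~\cite{binding}.

Consider the following operation on two qubits. One of the three coordinate axes is
chosen at random. The first qubit is dephased along that axis and the second is rotated
by $\pi$ about it. The choice is then forgotten. With
$\sigma_{ij}\equiv\sigma_i\otimes\sigma_j$, the channel is
\be
{\cal B}(X)=\frac16\sum_{l=1}^3\left(\sigma_{0l}X\sigma_{0l}+\sigma_{ll}X\sigma_{ll}\right).
\ee
Its Choi state belongs to the family of bound entangled states studied in
Ref.~\cite{benatti}. We check the two properties that we need directly.
\newline
{\bf Theorem 3.} The channel $\cal B$ is PPT and, for every $n$,
\be\label{ppt}
{\cal I}({\cal B}^{\otimes n})\ge\frac{(3/2)^n}{4(1+n\log4)}-1-n\log4.
\ee
{\it Proof.} The commutation relations of the Pauli matrices give
${\cal B}(\sigma_{ij})=t_{ij}\sigma_{ij}$, where
\be
(t_{ij})_{i,j=0}^3=\frac13\begin{pmatrix}
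3&-1&-1&-1\\
1&1&-1&-1\\
1&-1&1&-1\\
1&-1&-1&1
\end{pmatrix}.
\ee
Composing $\cal B$ with $\Theta\otimes\Theta$ reverses the sign of the entries with
exactly one index equal to zero. This turns $t_{ij}$ into $t_{ji}$. Thus,
$(\Theta\otimes\Theta)\circ{\cal B}$ is the channel $\cal B$ with the roles of the two
qubits exchanged, and it is completely positive.

For a maximally entangled input, the output state is
\be
\rho=\sum_{i,j}\frac{t_{ij}}{4}\,\frac{\sigma_{ij}^T}{2}\otimes\frac{\sigma_{ij}}{2}.
\ee
The operators $\sigma_{ij}/2$ are orthonormal, and so are their transposes. Hence,
$\|\rho\|_{re}=\frac14\sum_{i,j}|t_{ij}|=\frac32$, and Theorem~1 applies. $\square$

In terms of the total dimension $N=4^n$, the cost exceeds $N^{0.29}$ for large $n$,
whereas no channel with output dimension $N$ costs more than $O(N\log N)$.

\subsection{Qubit channels}

Let $J\equiv\sum_{i,j}|i\rangle\langle j|\otimes\N(|i\rangle\langle j|)$ be the
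unnormalized Choi operator of $\N$. Its largest eigenvalue is known to give the best
singlet fraction obtainable by choosing the input~\cite{verstraete}. We use this fact in
the following form.
\newline
{\bf Lemma 2.} For every channel, ${\cal R}(\N)\ge\|J\|$.
\newline
{\it Proof.} Let $|u\rangle=\sum_ic_i|e_i\rangle|f_i\rangle$ be the Schmidt decomposition
of a normalized eigenvector of $J$ with eigenvalue $\|J\|$. Set
$F\equiv\sum_ic_i|e_i\rangle\langle e_i|$ and
$|\Phi\rangle\equiv\sum_i|e_i\rangle|f_i\rangle$. The input vector
$\sum_jF|j\rangle\otimes|j\rangle$ is normalized and produces the state
$\rho=(F\otimes\openone)J(F\otimes\openone)$. By the Cauchy--Schwarz inequality,
$|\langle\Phi|X\otimes Y|\Phi\rangle|\le\|X\|_2\|Y\|_2$. Applying this to each term of
the operator Schmidt decomposition of $\rho$, we get
$\|\rho\|_{re}\ge\langle\Phi|\rho|\Phi\rangle=\langle u|J|u\rangle$. $\square$
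\newline
{\bf Theorem 4.} Let $d_B=2$ and $d_A\in\{2,3\}$. If $\N$ breaks entanglement, then
${\cal C}(\N^{\otimes n})=O(n)$. Otherwise, $\|J\|>1$ and
\be
{\cal I}(\N^{\otimes n})\ge\frac{\|J\|^n}{4(1+n\log2)}-1-n\log d_A.
\ee
{\it Proof.} The first statement follows from Theorem~2. In these dimensions, $J$ is
separable if and only if its partial transpose is positive~\cite{horodecki}. Since $\N$
preserves the trace, Eq.~(\ref{flip}) gives $(\id\otimes\Theta)(J)=\openone-J$. Thus,
$\N$ breaks entanglement if and only if $\|J\|\le1$. The bound follows from Lemma~2 and
Theorem~1. $\square$

For example, amplitude damping with survival probability $\eta$ has $\|J\|=1+\eta$. Its
cost is exponential for every $\eta>0$, although its quantum capacity vanishes for
$\eta\le1/2$.

\subsection{Exact growth rates}

We say that $\N$ has {\it growth rate} $\Gamma>1$ if there is a constant $c$ such that,
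for all large $n$,
\be
n^{-c}\,\Gamma^n\le{\cal I}(\N^{\otimes n})\le{\cal C}(\N^{\otimes n})\le n^c\,\Gamma^n.
\ee
{\bf Theorem 5.} The following channels have the stated growth rates.
\newline
(i) The depolarizing channel $X\mapsto\eta X+(1-\eta)\tr(X)\openone/d$, with
$1/(d+1)<\eta\le1$, has
\be
\Gamma=\eta d+(1-\eta)/d.
\ee
(ii) The dephasing channel $X\mapsto\eta X+(1-\eta)\operatorname{diag}(X)$ in dimension
$d$, with $0<\eta\le1$, has
\be
\Gamma=1+\eta(d-1).
\ee
(iii) A unital qubit channel that does not break entanglement has $\Gamma=\|J\|$. For a
Pauli channel with largest probability $p_0>1/2$, this is $2p_0$.
\newline
{\it Proof.} Consider a channel of the form
\be\label{intercept}
\N(X)=qX+(1-q)\sum_j\omega_j\langle\phi_j|X|\phi_j\rangle\,|\phi_j\rangle\langle\phi_j|,
\ee
where $0<q\le1$, the $|\phi_j\rangle$ are finitely many unit vectors, $\omega_j>0$, and
$\sum_j\omega_j|\phi_j\rangle\langle\phi_j|=\openone$. It has the Kraus operator
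$\sqrt q\,\openone$ of rank $d$ and the operators
$\sqrt{(1-q)\omega_j}\,|\phi_j\rangle\langle\phi_j|$ of rank $1$. Thus,
${\cal K}=qd+1-q$. The expectation of $J$ in the standard maximally entangled state is
the sum of $|\tr K|^2/d$ over the Kraus operators. As $\sum_j\omega_j=d$, this is also
equal to $qd+1-q$. By Lemma~2 and Theorems~1 and~2, the growth rate is
\be
\Gamma=1+q(d-1).
\ee

It remains to put each channel in the form~(\ref{intercept}). In case~(ii), this is
immediate with $q=\eta$. In case~(i), Eq.~(\ref{moment}) and Carath\'eodory's theorem
give finitely many weights and vectors for which the sum in Eq.~(\ref{intercept}) is
$(X+\openone\tr X)/(d+1)$. We then take $q=[(d+1)\eta-1]/d$. In case~(iii), unitaries
before and after the channel bring it to the form
$X\mapsto\sum_{j=0}^3p_j\sigma_jX\sigma_j$ with $p_0$ largest~\cite{king}. They change
neither the cost nor $\|J\|=2p_0$. By Theorem~4, $p_0>1/2$. The channel is
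\be
X\mapsto(2p_0-1)X+\sum_{j=1}^32p_j\,\frac{X+\sigma_jX\sigma_j}{2}.
\ee
Each fraction is the complete dephasing in the eigenbasis of $\sigma_j$, so that
Eq.~(\ref{intercept}) holds with $q=2p_0-1$. $\square$

The depolarizing channel breaks entanglement for $\eta\le1/(d+1)$, and the dephasing
channel does so for $\eta=0$. Thus, the ranges in Theorem~5 cannot be enlarged within
$0\le\eta\le1$. For a qubit, the depolarizing channel with $\eta=2/3$ has zero quantum
capacity~\cite{bruss} and growth rate $3/2$.

\section{The erasure channel}

The erasure channel ${\cal E}$ transmits a $d$-dimensional system with probability $\eta$
and otherwise replaces it with an orthogonal flag state. We obtain its growth rate from
the outcomes that have probability zero. If Bob is ready to output a large set of
vectors, then he must know that none of them is forbidden by Alice's state, and this
knowledge is expensive.

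In this section, $\mu$ is the uniform probability measure on the unit sphere of
$\mathbb R^m$, and $\mu_H$ is the one on the unit sphere of a subspace $H$. We use the
sampling theorem of Klartag and Regev for hyperplanes~\cite{klartag}. There are universal
constants $c_0,C_0>0$ such that, for every measurable $\Omega$ with $\mu(\Omega)>0$, a
uniformly random linear hyperplane $H$ satisfies
\be\label{KR}
\Pr\left[\left|\frac{\mu_H(\Omega)}{\mu(\Omega)}-1\right|\ge t\right]
\le C_0\,e^{-c_0mt/\log[2/\mu(\Omega)]}
\ee
for $0<t<1$. As in Ref.~\cite{klartag}, we iterate it to reach smaller subspaces.
\newline
{\bf Lemma 3.} Let $\mu(\Omega)=\delta>0$, and let $H$ be a uniformly random subspace of
$\mathbb R^m$ with codimension $r\le m/2$. Then,
\be
\Pr[\mu_H(\Omega)=0]\le(1+C_0)^r\,e^{-c_0m/[8\log(4/\delta)]}.
\ee
{\it Proof.} Generate $H=H_r$ through a chain
$\mathbb R^m=H_0\supset H_1\supset\dots\supset H_r$, each subspace being a uniform
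hyperplane in the previous one. Let $\delta_j\equiv\mu_{H_j}(\Omega)$. Define
$x_j\equiv\max\{0,1-\delta_j/\delta_{j-1}\}$ if $\delta_0,\dots,\delta_{j-1}$ are all at
least $\delta/2$, and $x_j\equiv0$ otherwise. Set $\kappa\equiv c_0m/[2\log(4/\delta)]$.
Conditionally on $H_0,\dots,H_{j-1}$, Ineq.~(\ref{KR}) gives
$\Pr(x_j\ge t)\le C_0e^{-\kappa t}$ for $0<t<1$. As $x_j\le1$, the conditional average of
$e^{\kappa x_j/2}$ is at most
\be
1+\int_0^1dt\,\frac\kappa2\,e^{\kappa t/2}\,C_0e^{-\kappa t}\le1+C_0.
\ee
Thus, $\E\exp(\frac\kappa2\sum_jx_j)\le(1+C_0)^r$. If $\delta_r=0$, let $j$ be the first
index with $\delta_j<\delta/2$. Then,
\be
\frac12>\frac{\delta_j}{\delta}\ge\prod_{i\le j}(1-x_i)\ge1-\sum_ix_i.
\ee
Hence $\sum_ix_i>1/2$, and Markov's inequality gives the claim. $\square$
\newline
{\bf Theorem 6.} For $1/(d+1)<\eta\le1$, the erasure channel has growth rate
\be
\Gamma=1+\eta(d-1).
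\ee
{\it Proof.} The channel has one Kraus operator equal to $\sqrt\eta$ times an isometry,
and the others can be taken of rank $1$. Thus, Theorem~2 applies with
${\cal K}=\Gamma$. Let us prove the lower bound. Below, $n$ is large and the positive
constants $c_1,c_2$ depend only on $d$ and $\eta$.

Exactly $\ell$ of the $n$ systems survive with probability
$P_\ell=\binom n\ell\eta^\ell(1-\eta)^{n-\ell}$. The numbers $P_\ell d^\ell/\Gamma^n$
form a binomial distribution with parameter $\beta=\eta d/\Gamma$, and $\beta>1/2$ by the
assumption on $\eta$. Fix $\ell$ to be a mode of this distribution, so that
$\ell\ge\beta n-1$. Setting $m\equiv d^\ell$ and $r\equiv d^{n-\ell}$, we have
\be\label{mode}
P_\ell\,m\ge\frac{\Gamma^n}{n+1},\qquad\frac rm\le d^{\,2-(2\beta-1)n}.
\ee

Give Alice a uniformly random real unit vector $\psi\in(\mathbb R^d)^{\otimes n}$. Bob's
measurement is specified by an independent Haar-random real orthogonal $m\times m$ matrix
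$O$. It first determines the set $S$ of surviving systems. If $|S|=\ell$, it measures
them in the basis $\{O|j\rangle\}$ and returns $(S,j)$. Otherwise, it returns a dummy
outcome. For $|S|=\ell$, regard $\psi$ as an $m\times r$ matrix $\Psi_S$, whose rows are
labeled by the basis states of the systems in $S$. The outcome $(S,j)$ has probability
zero whenever $O|j\rangle$ belongs to
\be
H_S(\psi)\equiv\ker\Psi_S^T.
\ee
For each fixed $S$, this is a uniformly random subspace of codimension $r$.

Given a model, define for each unit vector $w\in\mathbb R^m$
\be
g_{\Lambda,S}(w)\equiv\sum_{j=1}^m\E_{O:\,O|j\rangle=w}\,P(S,j|\Lambda,O),
\ee
where the average is over the invariant probability measure on the orthogonal matrices
whose $j$-th column is $w$. Then $0\le g_{\Lambda,S}\le m$, and
$\alpha_S(\Lambda)\equiv\int d\mu\,g_{\Lambda,S}$ is the probability that Bob reports $S$
given $\Lambda$. Let $\Omega_{\Lambda,S}$ be the set on which $g_{\Lambda,S}>0$. Since
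the model is exact for every $\psi$ and $O$, we have
$\E[g_{\Lambda,S}(w)|\psi]=0$ for every unit vector $w\in H_S(\psi)$. Integrating over
these vectors, we find that, almost surely,
\be\label{null}
\mu_{H_S(\psi)}(\Omega_{\Lambda,S})=0\quad\text{for all $S$ with }|S|=\ell.
\ee

The sum $\alpha(\Lambda)\equiv\sum_{|S|=\ell}\alpha_S(\Lambda)$ is at most $1$ and has
average $P_\ell$. Hence, $\alpha(\Lambda)\ge P_\ell/2$ with probability at least
$P_\ell/2$. For each such $\Lambda$, there is a set $S$ with
\be
\mu(\Omega_{\Lambda,S})\ge\frac{\alpha_S(\Lambda)}{m}
\ge\frac{P_\ell}{2^{n+1}m}\ge e^{-c_1n},
\ee
where the last step uses the first of Ineqs.~(\ref{mode}) and $m\le d^n$. By Lemma~3 and
the second of Ineqs.~(\ref{mode}), the vectors $\psi$ satisfying Eq.~(\ref{null}) for
this $\Lambda$ and $S$ have prior probability at most $e^{-c_2m/n}$. Almost surely, the
conditional law of $\psi$ given $\Lambda$ is concentrated on these vectors. Its relative
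entropy with respect to the prior is therefore at least $c_2m/n$. Averaging over
$\Lambda$, we conclude that
\be
I(\psi;\Lambda)\ge\frac{P_\ell}{2}\,\frac{c_2m}{n}\ge\frac{c_2\,\Gamma^n}{2n(n+1)},
\ee
which is the required bound. $\square$

The theorem includes the range $1/(d+1)<\eta\le1/2$, in which the quantum capacity of the
erasure channel is zero~\cite{bennett}.

\section{Conclusion}

We have bounded the communication complexity of a finite-dimensional quantum channel from
below by a realignment norm and from above by an average Kraus rank, up to logarithmic
corrections. The exact one-way simulation of $n$ uses can be exponentially costly even if
the channel is PPT, and it is so for every qubit channel that does not break
entanglement. Since the lower bounds hold for the mutual information, they also constrain
any hidden-variable description of the channel output. In these cases, for a suitable
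ensemble of preparations, the variable that reaches the receiver must hold an exponential
amount of information about the prepared state.

For the channels of Theorems~5 and~6, $\log\Gamma$ coincides with the logarithmic
negativity of the Choi state, which for depolarizing and erasure channels is also the
exact entanglement cost under PPT operations~\cite{wang}. Theorem~3 shows that this
coincidence is not a general law, since the negativity vanishes for $\cal B$.

Three questions remain open. We do not know whether every channel that does not break
entanglement has an exponential cost in higher dimensions. We do not know whether a fixed
channel with zero quantum capacity can have an exponential cost when a constant error is
allowed. Finally, our bounds leave factors polynomial in $n$ undetermined, so they do not
decide the bound $n2^{n-1}$ conjectured in Ref.~\cite{source} for noiseless channels.

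\end{document}
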